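# Imitation of Winners in Poisson Priority Games: Convergence, Its Limits, and a Logarithmic Learning Curve for LUPI

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when, and how fast, global cumulative imitation converges, assuming a Poisson number of players, a linear choice rule and no similarity window. In a priority game, each chosen number qualifies with a probability that depends on how many players chose it, and the lowest qualifying number wins. With finitely many numbers, imitation converges almost surely, at every noise level including zero, if prizes do not increase with the number and a congestion index has slope at least 1/2. Arbitrarily small violations of either condition can make convergence fail almost surely. We then determine the speed of noise-free imitation in the lowest unique positive integer (LUPI) game. If all positive integers are allowed, and initial attractions are summable and not too thin-tailed, the distance to equilibrium after $t$ rounds is almost surely $(\ln t)^{-1+o(1)}$. A version of this law holds uniformly over finite strategy sets, up to a horizon set by the smallest equilibrium probability.

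*JEL codes:* C72, C73, D44.

*Key words:* Imitation, replicator dynamic, stochastic approximation, rate of convergence, Poisson game, lowest unique positive integer game, lowest unique bid auction.

## 1. Introduction

In many contests only the winning action is announced, and a natural response is to choose that action more often. Whether such behavior justifies an equilibrium prediction depends on whether play settles down, and on how long this takes.

Mohlin, Östling & Wang (2020), henceforth MÖW, model this behavior as *global cumulative imitation* (GCI). Their Proposition 1 approximates GCI by a perturbed replicator dynamic, provided that a noise term $c>0$ is added to every reinforcement. Their Proposition 2 concerns the Poisson LUPI game and its relabeling CUPI. It states that, for small $c>0$, the dynamic has one interior rest point and GCI almost surely converges to no other point. Convergence itself is supported by simulation, and no rate is given.

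We strengthen this theory in three ways, keeping the Poisson population, the linear choice rule and the absence of a similarity window.

First, we prove almost sure convergence, for every $c\geq0$, in all finite *priority games* that satisfy a prize condition and a congestion condition. Besides LUPI and CUPI, these include lowest unique bid auctions and every treatment of ties under which additional choosers do not make a number more likely to qualify. The equilibrium may lie on the boundary of the simplex.

Second, we show that neither condition has any slack. There are games with three numbers that violate one condition by an arbitrarily small amount and in which GCI, with little or no noise, almost surely fails to converge.

Third, we find the learning curve of noise-free GCI in LUPI. Under a tail condition on initial attractions, the distance to equilibrium is at most $(\ln t)^{-1+o(1)}$, uniformly in the number of strategies. A matching lower bound holds until $\ln t$ is roughly the reciprocal of the smallest equilibrium probability. It holds forever if all positive integers are allowed.

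The LUPI equilibrium is due to Östling et al. (2011). Pigolotti et al. (2012) and Mohlin et al. (2015) characterize the equilibrium of the auction. The former also note the super-exponential tail of the LUPI equilibrium and simulate the replicator dynamic. Our Lyapunov functions follow the dissipativity method of Willems (1972): we prove an inequality for each number and add the inequalities around a feedback loop, much as Arcak & Sontag (2006) do for cyclic systems. The use of a discrete logarithm near the boundary is borrowed from Laslier & Laslier (2017), who study urns that reinforce tournament winners. Our second counterexample rests on the instability of price dispersion identified by Hopkins & Seymour (2002).

Section 2 presents the model and the convergence results. Section 3 treats the speed of learning, and Section 4 concludes. The propositions are proved in Appendix A.

## 2. Theoretical Framework

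### *2.1. Priority Games*

The number of players is Poisson with mean $n>0$. Each player picks a number in $\{1,\dots,K\}$, where $2\le K<\infty$ until Section 3. A number $k$ picked by $j\geq1$ players *qualifies* with probability $q_{kj}$, independently across numbers, and $q_{k1}>0$. The lowest qualifying number, if there is one, wins. One of the players who picked it, drawn uniformly, receives $v_k>0$. Everyone else receives zero.

If the population strategy is $p$, the counts on different numbers are independent Poisson variables with means $x_k=np_k$. We use $x$ as the state and let $X=\{x\geq0:\sum_kx_k=n\}$. Define

$$h_k(s)=e^{-s}\sum_{j\geq1}q_{kj}\frac{s^j}{j!},\qquad \psi_k(s)=\frac{s}{h_k(s)},\qquad Q_k=\prod_{i\le k}\bigl(1-h_i(x_i)\bigr),$$

with $Q_0=1$. The *congestion index* $\psi_k$ is positive and analytic on $[0,\infty)$. The probability that $k$ wins and the expected payoff from picking $k$ are

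$$w_k=Q_{k-1}h_k(x_k),\qquad \pi_k=\frac{v_kQ_{k-1}}{\psi_k(x_k)}.$$

A state is a (symmetric Nash) equilibrium if $\pi_k\le\bar\pi:=\sum_jp_j\pi_j$ for all $k$. One exists because payoffs are continuous. Our two conditions are the following.

**(P)** $v_1\geq v_2\geq\dots\geq v_K$.

**(C)** $\psi_k'(s)\geq1/2$ for all $k$ and all $s\geq0$.

In LUPI, $v_k=q_{k1}=1$ and $q_{kj}=0$ for $j\geq2$, so $\psi_k(s)=e^s$. A lowest unique bid auction for an item worth $\bar v>K$, with sunk entry fees, differs only in that $v_k=\bar v-k$. Both games satisfy (P) and (C). More generally:

**Lemma 1.** *If $q_{kj}$ is nonincreasing in $j$ for each $k$, then (C) holds.*

**Proof.** Let $\psi_0(s)=s/(1-e^{-s})=s/2+(s/2)\coth(s/2)$, so that $\psi_0'\geq1/2$. Then $\psi_k=\psi_0/\bar q$, where $\bar q(s)\le1$ is the mean of $q_{kj}$ when $j$ is Poisson($s$) conditioned to be positive. Since $\bar q'(s)=\operatorname{Cov}(j,q_{kj})/s\le0$, we have $\psi_k'\geq\psi_0'$. ■

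### *2.2. Global Cumulative Imitation*

Initial attractions $A_k(1)=a_k>0$ are given. For a noise level $c\geq0$,

$$A_k(t+1)=A_k(t)+v_k\mathbf 1\{k\text{ wins in round }t\}+c,\qquad p_k(t)=\frac{A_k(t)}{S(t)},$$

where $S(t)=\sum_jA_j(t)$. With unit prizes, this is the process that MÖW analyze for $c>0$. The case $c=0$ is their underlying behavioral model.

Let $g_k=v_kw_k+c$ be the expected reinforcement and let $m=n/\sum_jg_j$. The mean dynamic is

$$\dot x_k=F_k(x):=mg_k-x_k. \tag{1}$$

Since $F_k/m=np_k(\pi_k-\bar\pi)+c(1-Kp_k)$, this is the perturbed replicator dynamic of MÖW up to a change of speed.

### *2.3. Convergence of GCI*

**Proposition 1.** *Consider a priority game with finite $K$ that satisfies (P) and (C), and any positive initial attractions.*

1. *If $c=0$, the game has a unique equilibrium, and GCI converges to it almost surely.*
2. *If $c>0$, the dynamic (1) has a unique rest point, and GCI converges to it almost surely.*

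The proof follows the quantity $R_k=mQ_k$, the rescaled probability that no number up to $k$ qualifies. Condition (C) ensures that no number amplifies deviations of this quantity as it passes them on to the next number. Condition (P) ensures that the normalization $m$, which closes the loop, does not amplify them either.

**Remark 1.** Proposition 1 also covers a simple form of similarity. Take unit prizes and split the numbers into intervals of equal length. Suppose that initial attractions are constant on each interval, and that the winner's reinforcement is spread evenly over the winning interval. The interval totals then follow GCI in a priority game whose numbers are the intervals. With $\eta_k=-\ln(1-h_k)$, condition (C) reads $s\eta_k'(s)\le\sinh\eta_k(s)$. The $\eta_k$ add up within an interval and $\sinh$ is superadditive on $[0,\infty)$, so the new game inherits (C).

### *2.4. Failure of Convergence*

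**Proposition 2.** *For every $\epsilon>0$ there are two priority games with $K=3$ such that*

1. *in the first, all prizes equal one and $\psi_k'\geq1/2-\epsilon$ everywhere;*
2. *in the second, (C) holds and $1=v_1<v_2<v_3\le1+\epsilon$.*

*In both games, for all sufficiently small $c\geq0$ and all positive initial attractions, $p(t)$ almost surely does not converge.*

Thus $1/2$ is the smallest constant for which Proposition 1 is true. This does not mean that (P) and (C) are necessary in each individual game. Both examples have small $n$.

## 3. The Speed of Learning in the LUPI Game

We now consider LUPI with $c=0$ and allow $K=\infty$. The equilibrium $x^*=np^*$ is determined by

$$x^*_{k+1}=f(x_k^*),\qquad f(s)=\ln(e^s-s),\qquad \sum_{k\le K}x_k^*=n. \tag{2}$$

For $K=\infty$ this gives $x_1^*=\ln(1+n)$ (Östling et al., 2011; Pigolotti et al., 2012). We set $p^*_\infty=0$.

**Proposition 3.** *Fix $n>0$, $M\geq1$, $\theta\in(1,2)$ and $\epsilon\in(0,1)$. There is a $t_0$, depending only on these four numbers, with the following property. Consider GCI with $c=0$ in the LUPI game with $2\le K\le\infty$, and suppose that*

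$$\sum_ka_k\le M\qquad\text{and}\qquad a_k\geq\theta^{-k}/M\ \text{ for every }k. \tag{3}$$

*Then, with probability at least $1-\epsilon$, the following hold for all $t\geq t_0$.*

1. $\|p(t)-p^*\|_1\le(\ln t)^{-1+\epsilon}$.
2. *If $p_K^*\le(\ln t)^{-1-\epsilon}$, then $\|p(t)-p^*\|_1\geq(\ln t)^{-1-\epsilon}$.*

*In particular, if $K=\infty$ and (3) holds, then almost surely*

$$\lim_{t\to\infty}\frac{\ln\|p(t)-p^*\|_1}{\ln\ln t}=-1.$$

With unbounded integers, accuracy $\delta$ therefore takes $\exp(\delta^{-1+o(1)})$ rounds. The intuition is that GCI runs on the clock $\ln t$, and on that clock number $k$ adjusts at a rate of about $x_k^*$. The error is driven by the first numbers for which $x_k^*\ln t$ is small.

Because $f(s)\sim s^2/2$, the probability $p_K^*$ is doubly exponentially small in $K$, and the restriction in part 2 is mild. For the laboratory parameters of MÖW, $n=26.9$ and $K=99$, recursion (2) gives $x_{13}^*\approx0.14$, $x_{14}^*\approx0.01$ and $x^*_{15}\approx5\cdot10^{-5}$. After $10^7$ simulated rounds, when $1/\ln t\approx0.06$, MÖW find visible deviations only at numbers 11–14. The agreement is suggestive only, since their simulation has a small positive $c$ and we do not compute $t_0$.

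## 4. Concluding Remarks

Imitation of winners converges in a class of Poisson games described by two simple conditions, neither of which can be loosened by any fixed margin. In LUPI, rapid early movement toward equilibrium is compatible with a final approach that is only logarithmic.

Our results do not cover a fixed number of players, a nonlinear choice rule or the triangular similarity window. The rate is proved only for noise-free LUPI under (3).

## References

Arcak, M. & Sontag, E. D. (2006), 'Diagonal stability of a class of cyclic systems and its connection with the secant criterion', *Automatica* **42**, 1531–1537.

Benaïm, M. (1999), Dynamics of stochastic approximation algorithms, *in* 'Séminaire de Probabilités XXXIII', Springer, pp. 1–68.

Hopkins, E. & Seymour, R. M. (2002), 'The stability of price dispersion under seller and consumer learning', *International Economic Review* **43**, 1157–1190.

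Laslier, B. & Laslier, J.-F. (2017), 'Reinforcement learning from comparisons: Three alternatives are enough, two are not', *Annals of Applied Probability* **27**, 2907–2925.

Mohlin, E., Östling, R. & Wang, J. T.-y. (2015), 'Lowest unique bid auctions with population uncertainty', *Economics Letters* **134**, 53–57.

Mohlin, E., Östling, R. & Wang, J. T.-y. (2020), 'Learning by similarity-weighted imitation in winner-takes-all games', *Games and Economic Behavior* **120**, 225–245.

Östling, R., Wang, J. T.-y., Chou, E. Y. & Camerer, C. F. (2011), 'Testing game theory in the field: Swedish LUPI lottery games', *American Economic Journal: Microeconomics* **3**(3), 1–33.

Pemantle, R. (1990), 'Nonconvergence to unstable points in urn models and stochastic approximations', *Annals of Probability* **18**, 698–712.

Pigolotti, S., Bernhardsson, S., Juul, J., Galster, G. & Vivo, P. (2012), 'Equilibrium strategy and population-size effects in lowest unique bid auctions', *Physical Review Letters* **108**, 088701.

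Robbins, H. & Siegmund, D. (1971), A convergence theorem for non negative almost supermartingales and some applications, *in* 'Optimizing Methods in Statistics', Academic Press, pp. 233–257.

Willems, J. C. (1972), 'Dissipative dynamical systems, Part I: General theory', *Archive for Rational Mechanics and Analysis* **45**, 321–351.

## Appendix A: Proofs

### *Concepts and Notation*

We write $\mathbb E_t$ for expectation given the history before step $t$, and $\Delta$ for a one-step increment. The letter $C$ denotes a positive constant that may change from line to line.

For finite $K$, put $\alpha(t)=A(t)/t$ and $|\alpha|=\sum_k\alpha_k$. Then $x=n\alpha/|\alpha|$ and

$$\Delta\alpha(t)=\frac{g(x(t))-\alpha(t)+U(t+1)}{t+1},$$

where the $U(t)$ are bounded martingale differences. The associated equation $\dot\alpha=g-\alpha$ is smooth on the open positive orthant, and it is equivalent to

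$$\dot x=\frac{n}{m|\alpha|}F(x),\qquad \frac{d|\alpha|}{dt}=\frac nm-|\alpha|. \tag{A1}$$

We use three published results.

**(T1)** (Robbins & Siegmund, 1971.) Let $Z_t$ be adapted, integrable and bounded below by a constant. Suppose $\mathbb E_t\Delta Z_t\le-b_t+b_t'$, where $b_t,b_t'\geq0$ are adapted and $\sum b_t'<\infty$ almost surely. Then almost surely $Z_t$ converges and $\sum b_t<\infty$.

**(T2)** (Benaïm, 1999, Propositions 4.1 and 4.2, Theorem 5.7.) If $\alpha(t)$ stays in a compact subset of the open orthant, its limit set is almost surely nonempty, compact and invariant, in both time directions, under (A1).

**(T3)** (Pemantle, 1990, Theorem 1.) Let $\bar\alpha$ be an interior hyperbolic rest point of (A1) with an eigenvalue of positive real part. Suppose that $\mathbb E_t(U(t+1)\cdot e)^+$ is bounded away from zero, over unit vectors $e$ and over $\alpha(t)$ near $\bar\alpha$. Then $\Pr(\alpha(t)\to\bar\alpha)=0$.

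The probability $1-Q_K$ that a round has a winner is positive and continuous on $X$, and hence bounded away from zero. So $m$ is bounded above and away from zero. By the martingale strong law, the same is almost surely true of $S(t)/t$.

If $c=0$, let $x^*$ be any equilibrium. If $c>0$, let $x^*$ be any rest point of (1). Such a point exists by Brouwer's theorem applied to $x\mapsto mg$, and it is interior. In both cases $F(x^*)=0$. Stars denote values at $x^*$. Put

$$R_k=mQ_k,\qquad r_k=R_k-R_k^*,\qquad z_k=x_k-x_k^*.$$

Thus $R_0=m$, $R_k=(1-h_k)R_{k-1}$ and $F_k=v_kh_kR_{k-1}+cm-x_k$.

**Lemma A1.** *Let $\ell_k=1+\sum_{i\le k}c/v_i$ and*

$$\sigma_k=\frac{r_{k-1}^2}{\ell_{k-1}}+\frac c{v_k}r_0^2-\frac{r_k^2}{\ell_k}.$$

*Under (P), $\sum_kv_k\sigma_k\le0$ on $X$.*

**Proof.** Let $\lambda_k=v_k-v_{k+1}\geq0$, with $v_{K+1}=0$, and let $\Lambda=v_1+Kc=\sum_k\lambda_k\ell_k$. The definition of $m$ says that $\sum_kv_k(R_{k-1}-R_k)+KcR_0=n$. Subtracting the same equation at $x^*$ gives $\Lambda r_0=\sum_k\lambda_kr_k$. By the Cauchy–Schwarz inequality, $\Lambda r_0^2\le\sum_k\lambda_kr_k^2/\ell_k$. Summation by parts gives $\sum_kv_k\sigma_k=\Lambda r_0^2-\sum_k\lambda_kr_k^2/\ell_k$. ■

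### *Proof of Proposition 1*

#### *Part 1*

Let $c=0$ and $E_k(s)=\psi_k(s)-v_kR^*_{k-1}$. Since $\bar\pi=1/m$, the equilibrium condition says that $E_k(x_k^*)\geq0$, with equality if $x_k^*>0$.

The function $\psi_k(s)-s/2$ is analytic and nondecreasing. It is not constant, since $\psi_k(s)\geq s$, so it is strictly increasing. Hence

$$(s-x_k^*)E_k(s)>\tfrac12(s-x_k^*)^2\qquad\text{for }s\geq0,\ s\neq x_k^*. \tag{A2}$$

Define

$$\phi_k(s)=\frac2{v_k}\left[(s-x_k^*)\Bigl(\frac1{h_k(s)}-1\Bigr)+E_k(s)\right],\qquad L_k(s)=\int_{x_k^*}^s\phi_k,\qquad V=\sum_kL_k(x_k).$$

By (A2), $\phi_k(s)$ has the sign of $s-x_k^*$. So $V\geq0$, and $V(x)\to0$ if and only if $x\to x^*$. Since $1/h_k=\psi_k/s$, we can write

$$L_k(s)=-\mu_k\ln s+G_k(s),\qquad \mu_k=2\psi_k(0)x_k^*/v_k, \tag{A3}$$

with $G_k$ smooth on $[0,n]$.

Fix an interior $x$ and a number $k$, and let $\rho=v_kR_{k-1}-\psi_k(x_k)$. Then

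$$F_k=h_k\rho,\qquad v_kr_{k-1}=E_k+\rho,\qquad v_kr_k=E_k-z_k+(1-h_k)\rho.$$

The last equation uses $v_k(r_{k-1}-r_k)=z_k+F_k$. Taking the difference of squares gives

$$v_k(r_{k-1}^2-r_k^2)=\phi_kF_k+\frac{z_k(2E_k-z_k)+h_k(2-h_k)\rho^2}{v_k}. \tag{A4}$$

Lemma A1 now yields

$$\nabla V\cdot F\le-\Omega(x),\qquad \Omega(x):=\sum_k\frac{z_k(2E_k-z_k)}{v_k}.$$

The function $\Omega$ is continuous on $X$. By (A2), it is positive except at $x^*$.

We next correct for the jumps of the logarithms. Let $\delta_k(t)$ be the sum of $v_k/A_k-\ln(1+v_k/A_k)$ over the rounds before $t$ in which $k$ wins. Each term lies between $0$ and $v_k/A_k-v_k/(A_k+v_k)$. Therefore

$$0\le\delta_k(t')-\delta_k(t)\le v_k/A_k(t)\qquad\text{for }t'\geq t. \tag{A5}$$

The increment of $\ln A_k+\delta_k$ is exactly $v_k\mathbf 1\{k\text{ wins}\}/A_k$. Expanding the terms in $S$, we obtain

$$\mathbb E_t\Delta(\ln x_k+\delta_k)=\frac n{mS}\frac{F_k}{x_k}+O(S^{-2}),\qquad \mathbb E_t\Delta G_k(x_k)=\frac n{mS}G_k'F_k+O(S^{-2}),$$

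uniformly in $x$. So $Z_t=V(x(t))-\sum_k\mu_k\delta_k(t)$ is bounded below and satisfies

$$\mathbb E_t\Delta Z_t\le-\frac{n}{mS}\Omega+CS^{-2}.$$

By (T1) and (A5), almost surely $V(x(t))$ converges and $\sum_t\Omega(x(t))/t<\infty$. The second fact gives a subsequence along which $x(t)\to x^*$. The limit of $V$ is therefore zero, and $x(t)\to x^*$. Since $x^*$ was an arbitrary equilibrium, the equilibrium is unique.

#### *Part 2*

Let $c>0$. Fix $k$ and abbreviate $d=c/v_k$, $\ell=\ell_{k-1}\geq1$ and $H(y)=h_k(v_ky)$. Condition (C) gives $yH'/H\le1-H/2$. Let $\mathcal C=\{(R,m):0\le R\le m,\ m>0\}$, where for now $R$ and $m$ are free variables.

*Step 1: an inequality when $x_k$ is at rest.* Since $H(y)/y$ decreases to zero, for $(R,m)\in\mathcal C$ the equation $RH(Y)+dm=Y$ has a unique solution $Y>0$. Define

$$\Gamma(R,m)=(1-H(Y))R=R+dm-Y,$$

so that $\Gamma(R_{k-1}^*,m^*)=R_k^*$. Put $\vartheta=RH(Y)/Y=1-dm/Y\in[0,1)$ and $\beta=1-RH'(Y)$. Then $\beta\geq1-\vartheta+\vartheta H/2>0$.

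Implicit differentiation gives $\Gamma_R=1-H/\beta$ and $\Gamma_m=d(1-1/\beta)$. Hence

$$\beta^2\bigl(\ell+d-\ell\Gamma_R^2-\Gamma_m^2/d\bigr)=\ell H(2\beta-H)+d(2\beta-1).$$

The right-hand side is positive, because

$$2\beta-H\geq(1-\vartheta)(2-H)>1-\vartheta,\qquad 2\beta-1\geq-\vartheta,\qquad d\vartheta\le H(1-\vartheta).$$

The last of these inequalities uses $R\le m$. By the mean value theorem and the Cauchy–Schwarz inequality,

$$\frac{(\Gamma(R,m)-R_k^*)^2}{\ell+d}<\frac{(R-R_{k-1}^*)^2}{\ell}+d(m-m^*)^2 \tag{A6}$$

at all points of $\mathcal C$ other than $(R^*_{k-1},m^*)$.

*Step 2: a Lyapunov function.* For $y>0$ and $\xi=(R,m)\in\mathcal C$, define $B(y,\xi)=RH(y)+dm>0$ and

$$\sigma(y,\xi)=\frac{(R-R_{k-1}^*)^2}{\ell}+d(m-m^*)^2-\frac{((1-H(y))R-R_k^*)^2}{\ell+d}.$$

The function $\sigma$ is strictly convex in $\xi$. The set $\{\xi\in\mathcal C:B(y,\xi)=y\}$ is a compact segment whose endpoints are continuous in $y$. So $\sigma(y,\cdot)$ has a unique minimizer $\xi_y$ on this segment, and $\xi_y$ is continuous in $y$. By (A6), the minimum $P_k(y)$ is nonnegative, and it is positive unless $y=x_k^*/v_k$.

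Let $\varphi_k(y)=\nabla_\xi\sigma(y,\xi_y)\cdot\xi_y/y$, a continuous function. For any $\xi\in\mathcal C$, the point $y\xi/B(y,\xi)$ lies on the segment. The first-order condition at $\xi_y$ therefore gives $\nabla_\xi\sigma(y,\xi_y)\cdot\xi\geq\varphi_k(y)B(y,\xi)$. By convexity,

$$\sigma(y,\xi)\geq P_k(y)+\varphi_k(y)\bigl(B(y,\xi)-y\bigr).$$

At an interior state $x$, take $y=x_k/v_k$ and $\xi=(R_{k-1},m)$. Then $\sigma=\sigma_k$ and $B-y=F_k/v_k$. By Lemma A1, the continuously differentiable function $V^c(x)=\sum_k\int_{x_k^*}^{x_k}\varphi_k(s/v_k)\,ds$ satisfies

$$\nabla V^c\cdot F\le-\sum_kv_kP_k(x_k/v_k)<0\qquad\text{for interior }x\neq x^*.$$

In particular, the rest point is unique.

*Step 3: convergence.* The process $\alpha(t)$ is bounded and $\alpha_k(t)\geq\min(a_k,c)$, so (T2) applies. Consider a point of the limit set at which $V^c$ is maximal or minimal. By invariance, the derivative of $V^c$ along (A1) vanishes there, so $x=x^*$ at that point. Thus $V^c$ is constant on the limit set. Its derivative then vanishes throughout that set, and so $x(t)\to x^*$. ■

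### *Proof of Proposition 2*

*The games.* In both games let $q_{kj}=1$ for $j\geq2$, and let $n$ be small.

In the first game, fix $q\in[3/4,1)$ and set $v_k=1$ and $q_{k1}=q+nq^2(k-1)/3\le1$. With $\psi_0$ as in Lemma 1 and $\chi(s)=s/(e^s-1)\in(0,1]$, we have

$$\psi_k=\frac{\psi_0}{1-(1-q_{k1})\chi}.$$

Since $\psi_0\chi'$ is bounded, $\psi_k'\geq1/2-C(1-q)$ for an absolute constant $C$. Choose $q$ so that $C(1-q)\le\epsilon$.

In the second game, set $q=q_{k1}=1$ and $v_k=e^{n(k-1)/3}$. Condition (C) holds by Lemma 1, and $v_3\le1+\epsilon$ for small $n$.

*All equilibria are interior.* In both games $\pi_k=q+n(\Pi p)_k+O(n^2)$, uniformly together with first derivatives in $p$, where

$$\Pi_{kj}=\frac{q^2(k-1)}3-\Bigl(q-\frac12\Bigr)\mathbf 1\{j=k\}-q^2\mathbf 1\{j<k\}.$$

Direct calculation gives

$$\Pi_{kj}-\Pi_{jj}=\begin{cases}q-\frac12-\frac23q^2<0&\text{if }k\equiv j+1\pmod 3,\\[2pt] q-\frac12-\frac13q^2>0&\text{if }k\equiv j-1\pmod 3.\end{cases}$$

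So $\Pi$ is a rock–paper–scissors game and has no symmetric equilibrium on the boundary. By compactness, the same holds in our games for small $n$.

*All rest points are unstable.* Let $z\neq0$ satisfy $\sum_kz_k=0$, so that $\sum_{j<k}z_jz_k=-\|z\|_2^2/2$. In the first game,

$$z\cdot\Pi z=\tfrac12(1-q)^2\|z\|_2^2,$$

so $z\cdot D\pi\,z>0$ for small $n$. In the second game, $\ln\pi_k=\ln v_k-\sum_{j<k}x_j-\ln\psi_0(x_k)$. At an interior equilibrium this gives

$$z\cdot D\pi\,z=\bar\pi\sum_k\Bigl(\frac12-\frac{\psi_0'(x_k)}{\psi_0(x_k)}\Bigr)z_k^2>0,$$

because $e^{-s/2}\psi_0(s)=(s/2)/\sinh(s/2)$ has a negative derivative for $s>0$.

When $c=0$ we have $F_k=x_k(m\pi_k-1)$. At any equilibrium of either game, therefore,

$$\sum_k\frac{z_k(DF\,z)_k}{x_k}=m\,z\cdot D\pi\,z>0.$$

Hence both eigenvalues of $DF$ on the tangent space have positive real part.

When $c>0$, every rest point satisfies $\pi_k\le1/m=\bar\pi+Kc/n$ for all $k$. As $c\to0$, rest points thus accumulate only at equilibria. So they have the same eigenvalue property for small $c$.

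Let $\mathcal E$ be the set of equilibria if $c=0$, and the set of rest points if $c>0$. It is compact and its points are isolated, so it is finite.

*Any limit lies in $\mathcal E$.* If $x(t)\to\bar x$, the martingale strong law gives $\alpha(t)\to g(\bar x)$, and so $F(\bar x)=0$. This settles the case $c>0$.

For $c=0$, the sequences $\Delta A_k/A_k$ and $\Delta S/S$ have conditional means $n\pi_k/S$ and $n\bar\pi/S$. Their sums of squares are bounded by a constant, so their compensated sums converge. They differ from $\Delta\ln A_k$ and $\Delta\ln S$ by summable terms. Consequently

$$\ln x_k(t)-\sum_{s<t}\frac{n}{S(s)}\bigl(\pi_k(x(s))-\bar\pi(x(s))\bigr)$$

converges almost surely. If $\pi_k(\bar x)>\bar\pi(\bar x)$, then $\ln x_k(t)\to\infty$, which is impossible. So $\bar x\in\mathcal E$.

*No point of $\mathcal E$ is a limit.* For $\bar x\in\mathcal E$, the linearization of (A1) at $g(\bar x)$ is block triangular. Its eigenvalues are $-1$ and those of $DF(\bar x)$. Near $\bar x$, the four outcomes (no winner, or winner 1, 2 or 3) have probabilities bounded away from zero, and their reinforcement vectors affinely span $\mathbb R^3$. So (T3) applies to each of the finitely many points. ■

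### *Proof of Proposition 3*

Constants, $o(1)$ terms and thresholds for "large" may depend on $n,M,\theta,\epsilon$ and on auxiliary exponents such as $\eta$. They never depend on $K$ or $k$.

#### *Step 1: Deterministic estimates*

The function $f$ is increasing, $0<f(s)<s$ for $s>0$, and $f(s)\sim s^2/2$ at zero. So $f(s)\le\min\{Cs^2,(1-1/C)s\}$ on $[0,n]$. It follows that $x_k^*$ is decreasing and

$$x_{k+1}^*\le C(x_k^*)^2,\qquad x_k^*\le Ce^{-2^k/C},\qquad \sum_{i\geq k}x_i^*\le Cx_k^*. \tag{A7}$$

Summing $x_k^*=e^{x_k^*}-e^{f(x_k^*)}$ gives $x_1^*\geq\ln(1+n)$. So for each fixed $k$, $x_k^*$ is bounded away from zero uniformly in $K\geq k$.

We have $1-Q_K\geq1-\exp(-ne^{-n})$, and each $Q_k$ is 1-Lipschitz in $\|\cdot\|_1$. Put $u_k=m\pi_k=R_{k-1}e^{-x_k}$, so that $F_k=x_k(u_k-1)$ and $u_k^*=1$. Then

$$u_k\le C,\qquad |r_k|+|u_k-1|\le C\|z\|_1.$$

We use the functions $\phi_k,L_k,G_k$ from the proof of Proposition 1, also for $K=\infty$. Now $E_k(s)=e^s-e^{x_k^*}$ and $\mu_k=2x_k^*$. The derivatives $G_k'$ and $G_k''$ are bounded uniformly in $k$, and

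$$2\le\frac{s\,\phi_k(s)}{s-x_k^*}\le C\qquad\text{for }s\in(0,n],\ s\neq x_k^*.$$

Thus $L_k(s)$ lies between $2$ and $C$ times $s-x_k^*-x_k^*\ln(s/x_k^*)$. This has three consequences.

- **(L1)** $L_k\le Cz_k$ if $z_k\geq0$, and $L_k\le C|z_k|\ln(x_k^*/x_k)$ if $z_k<0$.
- **(L2)** $|z_k|\le C(x_k^*+L_k)$.
- **(L3)** If $L_k\le x_k^*/10$, then $x_k/x_k^*\in[1/2,2]$ and $z_k^2/C\le x_k^*L_k\le Cz_k^2$.

Define

$$V_k=\sum_{i\le k}L_i,\qquad \mathcal D_k=\sum_{i\le k}\phi_iF_i,\qquad \zeta_k=\sum_{i>k}|z_i|,$$

so that $V=V_K$. Since $z_i(2E_i-z_i)\geq z_i^2$, identity (A4) gives $\mathcal D_k\le-\sum_{i\le k}z_i^2+r_0^2-r_k^2$. Since $R_0-R_K=n$ at every state, $r_K=r_0$. Hence

$$\mathcal D_K\le-\|z\|_2^2. \tag{A8}$$

For $K=\infty$ we pass to the limit, using $|\phi_iF_i|\le C|z_i|$.

Next, $r_0-r_k=r_K-r_k=-\sum_{i>k}[z_iu_i+x_i^*(u_i-1)]$. Therefore

$$r_0^2-r_k^2\le C\|z\|_1\zeta_k+C\|z\|_1^2\sum_{i>k}x_i^*.$$

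We have $\|z\|_1\le(k\sum_{i\le k}z_i^2)^{1/2}+\zeta_k$, and $k\sum_{i>k}x_i^*\to0$ uniformly in $K$ by (A7). So there is a constant integer $J_0$ such that, with $J=\min(J_0,K)$,

$$\mathcal D_k\le-\tfrac12\sum_{i\le k}z_i^2+Ck\zeta_k^2\qquad\text{for finite }k\text{ with }J\le k\le K. \tag{A9}$$

If $K<J_0$, this follows directly from (A8).

#### *Step 2: Control of the noise*

**Lemma A2.** *Let $\xi_j$ be bounded and determined by the end of step $j$. Let $\gamma_j>0$ be nondecreasing in $j$, with each $\gamma_j$ bounded and known before step $j$. If $\mathbb E\sum_j\gamma_j^2\xi_j^2\le\nu^2$, then*

$$\Xi=\sup_{j\le j'}\ \gamma_j\Bigl|\sum_{i=j}^{j'}(\xi_i-\mathbb E_i\xi_i)\Bigr|$$

*satisfies $\mathbb E\,\Xi^2\le16\nu^2$.*

**Proof.** The martingale $N_j=\sum_{i<j}\gamma_i(\xi_i-\mathbb E_i\xi_i)$ satisfies $\mathbb E\sup_jN_j^2\le4\nu^2$ by Doob's inequality. Since $1/\gamma_i$ is nonincreasing, summation by parts gives $\Xi\le2\sup_j|N_j|$. ■

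Rounds without a winner change nothing, so we discard them until Step 7. After $j$ wins, total attraction is $S_j=\sum_ka_k+j$, and the next winner is $k$ with probability $w_k/(1-Q_K)=A_ku_k/S_j$. Thus

$$\mathbb E_j\Delta x=\frac{F}{S_j+1},\qquad \|\Delta x\|_1\le\frac{2n}{S_j}.$$

Put $\tau_j=\sum_{i<j}1/S_i$. From now on, $x(\tau)$ and $A(\tau)$ denote the values after $j$ wins when $\tau\in[\tau_j,\tau_{j+1})$. Note that $e^\tau/C\le S(\tau)\le Ce^\tau$.

We apply Lemma A2 to two families of sequences.

- For each $k$, take $\xi_j=\mathbf 1\{k\text{ wins}\}/A_k$ and $\gamma_j=A_k^{1/4}$. Then $\mathbb E_j\xi_j=u_k/S_j$, and we can take $\nu^2=\sum_{i\geq0}(a_k+i)^{-3/2}\le Ca_k^{-3/2}$.
- For each $k$, including $k=K$, take $\xi_j=\sum_{i\le k}G_i'(x_i)\Delta x_i$ and $\gamma_j=S_j^{1/4}$. Then we can take $\nu^2=C$.

By Chebyshev's inequality and $\sum k^{-2}<\infty$, there is an event of probability at least $1-\epsilon/2$ on which $\Xi\le Ck\nu$ for every finite $k$ in both families, and $\Xi\le C$ for $k=K$ in the second. Steps 3–6 take place on this event.

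Let

$$\omega_k(\tau)=Ck\,a_k^{-3/4}A_k(\tau)^{-1/4}\le Ck\theta^k.$$

For all $\tau'\geq\tau\geq0$, the first family gives

$$\left|\ln\frac{x_k(\tau')}{x_k(\tau)}-\int_\tau^{\tau'}(u_k-1)\right|\le\omega_k(\tau). \tag{A10}$$

Here the correction (A5) is at most $1/A_k(\tau)$. The errors from $\ln S$ and from incomplete time intervals are at most $C/S(\tau)$. Both are absorbed in $\omega_k$.

Combining (A3), (A10), the second family and Taylor's formula for the $G_i$ gives

$$\left|V_k(\tau')-V_k(\tau)-\int_\tau^{\tau'}\mathcal D_k\right|\le2\sum_ix_i^*\omega_i(\tau)+Cke^{-\tau/4}, \tag{A11}$$

where the factor $k$ can be omitted when $k=K$.

By (3), (A7) and (L1), $V(0)\le C$. Then (A8) and (A11) give $V(\tau)\le C$ for all $\tau$. In particular, $x_1(\tau)\geq1/C$.

#### *Step 3: No number becomes too rare*

Since $u_{k+1}=u_ke^{f(x_k)-x_{k+1}}$ and $f\geq0$, we have $u_k-u_{k+1}\le Cx_{k+1}$. Let $Y(\tau)=\exp\int_0^\tau(u_k-u_{k+1})$. By (3) and (A10), $Y$ and $x_k/x_{k+1}$ agree up to a factor $e^{Ck\theta^k}$. Hence, almost everywhere,

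$$Y'\le Cx_{k+1}Y\le e^{Ck\theta^k}x_k.$$

Integrating, we obtain

$$\frac{x_k(\tau)}{x_{k+1}(\tau)}\le e^{Ck\theta^k}\Bigl(1+\int_0^\tau x_k\Bigr). \tag{A12}$$

We multiply these inequalities, and use $x_1\geq1/C$, $x_k\le n$ and $\theta<2$, to get

$$\ln(1/x_k(\tau))\le C2^k\ln(2+\tau). \tag{A13}$$

Let $\tau$ be large. If $2^i\le(\ln\tau)^2$, then (A13) gives $A_i(\tau)\geq e^{\tau/2}$, and so $\omega_i(\tau)\le Ci\theta^ie^{-\tau/8}$. By (A7), the remaining indices contribute at most $Ce^{-(\ln\tau)^2/C}$ to $\sum_ix_i^*\omega_i(\tau)$. Therefore, for large $\tau$ and all $\tau'\geq\tau$,

$$\left|V_k(\tau')-V_k(\tau)-\int_\tau^{\tau'}\mathcal D_k\right|\le\tau^{-4}\qquad\text{if }k\le\tau\text{ or }k=K. \tag{A14}$$

#### *Step 4: Decay of the Lyapunov function*

Since $\sum_kz_k=0$, the positive and negative parts of $z$ have the same sum. For any $\eta\in(0,1)$,

$$z_k^-\le\min(x_k^*,\|z\|_2)\le(x_k^*)^\eta\|z\|_2^{1-\eta}.$$

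So (L1), (A13) and (A7) give

$$V(\tau)\le C\ln(2+\tau)\sum_k2^kz_k^-\le C\ln(2+\tau)\,\|z(\tau)\|_2^{1-\eta}.$$

By (A8) and (A14), for large $\tau$ some $s\in[\tau,2\tau]$ satisfies $\|z(s)\|_2^2\le(V(\tau)+\tau^{-4})/\tau$. Also $V(2\tau)\le V(s)+\tau^{-4}$. Hence

$$V(2\tau)\le\tau^{-4}+C\ln\tau\left(\frac{V(\tau)+\tau^{-4}}{\tau}\right)^{(1-\eta)/2}.$$

Since $\eta$ is arbitrary, a bound $V=O(\tau^{-\gamma})$ with $0\le\gamma<1$ implies $V=O(\tau^{-\gamma'})$ for every $\gamma'<(1+\gamma)/2$. Starting from $\gamma=0$, finitely many repetitions reach any exponent below one. Thus

$$V(\tau)\le\tau^{-1+o(1)}. \tag{A15}$$

#### *Step 5: The upper bound*

Fix $\eta\in(0,1/4)$ and a large $T$. Let $\kappa$ be the largest $k\le K$ with $x_k^*\geq T^{-1+\eta}$. Then $\kappa\geq J$, and $2^\kappa\le C\ln T$ by (A7).

By (A15), (L3) applies to every $k\le\kappa$ throughout $[T/2,T]$. On the same interval, (L2), (A7) and (A15) give $\zeta_\kappa\le CT^{-1+\eta}$. We now carry this bound down to the lower numbers, one at a time.

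Put

$$T_k=T-\frac{kT}{2\kappa},\qquad \bar\zeta_k=\frac1T+\sup_{[T_k,T]}\zeta_k.$$

Let $J\le k\le\kappa$. By (A9), (L3) and the monotonicity of $x^*$,

$$\mathcal D_k\le-x_k^*V_k/C+Ck\bar\zeta_k^2\qquad\text{on }[T_k,T].$$

By (A14), $V_k(\tau)$ is within $16T^{-4}$ of the absolutely continuous function $V_k(T_k)+\int_{T_k}^\tau\mathcal D_k$. Applying Gronwall's inequality to that function gives, on $[T_{k-1},T]$,

$$V_k\le Ce^{-T^\eta/(C\kappa)}+CT^{-4}+\frac{Ck\bar\zeta_k^2}{x_k^*}\le\frac{Ck\bar\zeta_k^2}{x_k^*}. \tag{A16}$$

By (L3), $|z_k|\le C\sqrt k\,\bar\zeta_k$ on this interval. Hence $\bar\zeta_{k-1}\le C\sqrt k\,\bar\zeta_k$. Since $\kappa=O(\ln\ln T)$, iteration yields

$$\bar\zeta_J\le(C\kappa)^\kappa T^{-1+\eta}\le T^{-1+\eta+o(1)}.$$

Finally, $J\le C$ and $x_J^*\geq1/C$. So (A16) with $k=J$, together with (L3), gives $\sum_{i\le J}|z_i(T)|\le C\bar\zeta_J$. As $\eta$ is arbitrary,

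$$\|z(T)\|_1\le T^{-1+o(1)}. \tag{A17}$$

#### *Step 6: The lower bound*

Take $\eta=\epsilon/5$ and define $\kappa$ as in Step 5. Suppose that $K=\infty$ or $x_K^*\le CT^{-1-\epsilon}$. Then $\kappa<K$ for large $T$.

By (A17), $\int_0^Tx_k\le Tx_k^*+T^{o(1)}$, uniformly in $k$. Since $\theta<2$ and $2^\kappa\le C\ln T$, the factor $e^{Ck\theta^k}$ in (A12) is $T^{o(1)}$ for $k\le\kappa+1$.

Apply (A12) with $k=\kappa$. Using $x_\kappa(T)\geq x_\kappa^*/2$ and $Tx_\kappa^*\geq T^\eta$, we get

$$x_{\kappa+1}(T)\geq T^{-1-o(1)}.$$

If $K=\kappa+1$, then $x_K^*\le CT^{-1-\epsilon}$ implies $z_K(T)\geq T^{-1-o(1)}$.

Otherwise, apply (A12) once more. Since $Tx^*_{\kappa+1}<T^\eta$, it gives

$$x_{\kappa+2}(T)\geq T^{-1-\eta-o(1)}.$$

By (A7), $x_{\kappa+2}^*\le CT^{-2+2\eta}$, which is of smaller order because $\eta<1/3$. In both cases,

$$\|z(T)\|_1\geq T^{-1-\epsilon/5-o(1)}. \tag{A18}$$

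#### *Step 7: Return to rounds*

Each round has a winner with conditional probability at least $1-\exp(-ne^{-n})$. By Azuma's inequality and a union bound, if $t_0$ is large then, with probability at least $1-\epsilon/2$, the number of wins before round $t$ lies between $t/C$ and $t$ for all $t\geq t_0$.

On this event, round $t$ corresponds to a time $T=\ln t+O(1)$. The hypothesis of part 2 then implies that of Step 6. Since $p-p^*=z/n$, parts 1 and 2 follow from (A17) and (A18) after enlarging $t_0$. For $K=\infty$, letting $\epsilon\to0$ gives the almost sure limit. ■
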